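# Examples of Divergence and Slow Convergence of the Complex Remez Algorithm with Circular Error Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang asked whether his complex Remez algorithm converges, and how fast, when the optimal error has constant modulus. We construct two such problems, both with strongly unique solutions, on which the algorithm behaves badly for an open set of starting values. In the first, $z^7$ is approximated on the unit circle from the real span of five polynomials. The iterates do not converge, and the lower bounds converge more slowly than any geometric sequence. In the second, an analytic function is approximated by all complex linear polynomials on a Jordan domain with six corners, and the convergence is exactly linear.

## 1. Introduction

If a complex Chebyshev approximation is strongly unique and its error graph is a perfect circle, must the Remez algorithm find it quickly? Must the iterates converge to it at all?

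Tang [10] introduced the complex Remez algorithm for problems with $n$ real parameters and established two results.

1. If all weights stay positive, a subsequence of the gaps between the upper and lower bounds tends to zero.
2. The whole sequence converges quadratically, measured in sweeps of $n+1$ exchanges, under assumptions of uniqueness, smoothness, concavity and nondegeneracy. The last requires exactly $n+1$ extreme points.

A circular error graph has a continuum of extreme points, so the second result does not apply. This is a natural case, since nearly circular errors are typical on the disk [11]. In [10, Section 6.1], Tang asks whether the algorithm then converges, at what rate, and what its limiting points and angles represent. His experiments suggest that the rate stays quadratic and that the points and angles settle down.

We show that neither conclusion holds in general, even under strong uniqueness. Sections 2–4 construct a cycle of exchanges that reproduces itself at one sixth of its previous scale.

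Section 5 realizes the cycle on the unit circle, with five specially chosen polynomials as basis functions. From an open set of starting values, the error exceeds $5/4$ times the optimum infinitely often. Reaching the stopping threshold $\delta$ takes on the order of $\log(1/\delta)\log\log(1/\delta)$ exchanges, whereas quadratic convergence would take $O(\log\log(1/\delta))$. The same happens in a variant that satisfies all of Tang's assumptions except nondegeneracy.

Section 6 realizes a shorter cycle with the full space of linear polynomials, on a domain with corners. There the rate is exactly linear. We do not settle the case that combines a full polynomial space with a boundary without corners. Section 7 compares these results with earlier work.

## 2. Formulation

Let $f,\varphi_1,\dots,\varphi_n$ be continuous complex functions of a periodic parameter $t$. Put

$$E(\lambda,t)=f(t)-\sum_{l=1}^n\lambda_l\varphi_l(t),\qquad h^*=\min_{\lambda\in\mathbb R^n}\|E(\lambda,\cdot)\|,$$

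where the norm is the maximum norm. A minimizer $\lambda^*$ is *strongly unique* if there is a $c_0>0$ such that $\|E(\lambda,\cdot)\|\ge h^*+c_0|\lambda-\lambda^*|$ for all $\lambda$. The error graph is *circular* if $|E(\lambda^*,t)|$ is constant.

We call a pair $(t,\alpha)$ a *cut*, and a list of $n+1$ cuts a *reference*. A reference is *regular* if the solutions of

$$\sum_{j=1}^{n+1}r_j\operatorname{Re}\bigl(e^{-i\alpha_j}\varphi_l(t_j)\bigr)=0,\qquad l=1,\dots,n,\tag{1}$$

are the multiples of one strictly positive vector. Normalized to have sum 1, its entries are the *weights*. Equivalently, the matrix $A(\mathbf t,\boldsymbol\alpha)$ of [10] is invertible and the weights are positive. Regularity is therefore an open condition.

A regular reference determines an iterate $\lambda$ and a number $h$ by

$$\operatorname{Re}\bigl(e^{-i\alpha_j}E(\lambda,t_j)\bigr)=h,\qquad j=1,\dots,n+1.\tag{2}$$

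They satisfy

$$h=\sum_j r_j\operatorname{Re}\bigl(e^{-i\alpha_j}f(t_j)\bigr)\le h^*\le\|E(\lambda,\cdot)\|.$$

The algorithm selects a cut with $e^{-i\alpha}E(\lambda,t)=\|E(\lambda,\cdot)\|$ and brings it into the reference by a simplex pivot. This raises $h$ by the weight of the new cut times $\|E(\lambda,\cdot)\|-h$. With threshold $\delta$, the algorithm stops when $\|E(\lambda,\cdot)\|-h\le\delta h$.

We write $\lambda^{(k)},h^{(k)}$ for the values after $k$ exchanges, in exact arithmetic and with the stopping test turned off. All our statements hold however ties between maximum points are broken.

**Lemma 1.** *If replacing one cut of a regular reference by the entering cut gives a regular reference, then this is the exchange that the algorithm makes.*

*Proof.* The normalized nonnegative solutions of (1) on all $n+2$ cuts form a segment, and the pivot moves from one endpoint to the other. The new regular reference gives an extreme point different from the old one. It has exactly one zero entry, which identifies the leaving cut. ∎

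## 3. Two Discrete Problems

For any $v\in\mathbb C^2$ we write $v_3=-v_1-v_2$. Let

$$L=\begin{bmatrix}3/2&2\\-1/12&-1\end{bmatrix},\qquad L^{-1}=\begin{bmatrix}3/4&3/2\\-1/16&-9/8\end{bmatrix},$$

$$P=\frac{L-L^{-1}}2=\begin{bmatrix}3/8&1/4\\-1/96&1/16\end{bmatrix},\qquad Q=\frac{L+L^{-1}}2=\begin{bmatrix}9/8&7/4\\-7/96&-17/16\end{bmatrix}.$$

There are eight *sites*: the six *triangle sites* $1,2,3,1',2',3'$, and two more called $+$ and $-$. Set

$$\ell_1=\sqrt{180},\quad \ell_2=\sqrt{265},\quad \ell_3=5,\quad \ell_{j'}=\ell_j,\quad \ell_\pm=1,\quad \ell=\ell_1+\ell_2+\ell_3.$$

For $\lambda=(x,y,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, define

$$\begin{aligned}
U_j&=x_j,&V_j&=(Px+Qy)_j+\delta_{j3}w,\\
U_{j'}&=y_j,&V_{j'}&=(Qx+Py)_j-\delta_{j3}w,\\
U_\pm&=\pm w,&V_\pm&=\pm w,
\end{aligned}$$

where $\delta_{j3}$ is the Kronecker symbol. The error at site $s$ is

$$E_s(\lambda)=1+(U_s+iV_s)/\ell_s.$$

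**Problem $M_5$.** Minimize $\|E\|=\max_s|E_s(\lambda)|$.

**Problem $M_4$.** Do the same with $w=0$ and the sites $\pm$ deleted.

The $U_s$ sum to zero over each triangle and over the pair $\pm$. Hence, in both problems,

$$\|E\|\ge1+u(\lambda),\qquad u(\lambda):=\max_s U_s/\ell_s\ge c_0|\lambda|\tag{3}$$

for some $c_0>0$. Thus $\lambda^*=0$ is strongly unique and $h^*=1$. Both problems have the *mirror symmetry* $(x,y,w)\mapsto(y,x,-w)$, which interchanges $j$ with $j'$ and $+$ with $-$.

Write $(s,a)$ for the cut at site $s$ with angle $\arctan a$, and call $a$ its *slope*. A cut entering at a site with $\operatorname{Re}E_s>0$ has slope $V_s/(\ell_s+U_s)$. Equation (2) becomes

$$U_s+aV_s=\ell_s\bigl(h\sqrt{1+a^2}-1\bigr).\tag{4}$$

Equation (1) says that the linear form $\sum_jm_j(U_{s_j}+a_jV_{s_j})$ vanishes identically, where $r_j$ is proportional to $m_j\ell_{s_j}\sqrt{1+a_j^2}$. We call the $m_j$ *multipliers*. Finally,

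$$\varepsilon:=1-h=\sum_jr_j\bigl(1-(1+a_j^2)^{-1/2}\bigr).\tag{5}$$

Consider the following references. A dot means that the site carries no cut, and II and III have two cuts at site 1. For $M_4$, omit row V and the last column.

| | $1$ | $2$ | $3$ | $1'$ | $2'$ | $3'$ | Further cut |
|---|---|---|---|---|---|---|---|
| I | $\sigma$ | $\beta\sigma$ | $c$ | $d_1$ | · | $d_3$ | $(-,b)$ |
| II | $\sigma,\ d$ | $\beta\sigma$ | $c$ | · | · | $d_3$ | $(-,b)$ |
| III | $\sigma,\ d$ | $\beta\sigma$ | $c$ | · | $e$ | · | $(-,b)$ |
| IV | $d$ | $\beta\sigma$ | $c$ | $\sigma'$ | $e$ | · | $(-,b)$ |
| V | $d$ | $\beta\sigma$ | $c$ | $\sigma'$ | $e$ | $c'$ | · |
| I′ | $d$ | · | $c$ | $\sigma'$ | $e$ | $c'$ | $(+,b')$ |

Put $\beta_0=7\ell_1/(20\ell_2)=0.28845\ldots$. We call I a *standard reference of scale* $\sigma>0$ if

$$|\beta-\beta_0|<\sqrt\sigma,\quad 0.9\sigma^2<c<1.7\sigma^2,\quad |d_1|,|d_3|<100\sigma^2,\quad 0<b<\tfrac12.\tag{6}$$

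**Proposition.** *From a standard reference of sufficiently small scale $\sigma$, the algorithm passes through the rows of the table in order. In $M_5$ it may also make extra exchanges at I and IV, which only decrease $b$. All these references are regular, and*

$$d=O(\sigma^2),\qquad e=\beta_0\sigma/6+O(\sigma^2),\qquad \sigma'=\sigma/6+O(\sigma^2).\tag{7}$$

*The reference I′ is the mirror image of a standard reference of scale $\sigma'$. Moreover:*

(a) *Throughout, $\varepsilon\asymp\sigma^2$. At the last iterate in row I, $\|E\|-h=O(\sigma^2)$.*

(b) *In $M_4$, at each of I–IV the ratio $\varepsilon/\sigma^2$ tends to a positive constant as $\sigma\to0$.*

(c) *In $M_5$, $\|E\|>5/4$ at V, and $b'>1/5$. The number of extra exchanges is at most $\log_2\log(1/\sigma)+O(1)$. It equals $\log_2\log(1/\sigma)+O(1)$ if initially $b>1/5$.*

All estimates are uniform under (6). We call the passage from I to I′ a *round*.

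The mechanism is as follows. The two cuts at site 1 force the iterate to a distance of order $\sigma$ from the solution, although $h^*-h$ is only of order $\sigma^2$. The cuts generated there are better than the old ones by only a constant factor. They enter with small weights, but then nearly all the weight moves to their triangle.

## 4. Proof of the Proposition

We establish (7) as the cuts enter. The treatment of each reference uses (7) only for the cuts that it already contains. Put $D=\sigma^2/2$ and $N=|x|+|y|$. Decimals in the tables are rounded values of explicit algebraic numbers.

**4.1. The weights in I–IV.** Let $m_1,m_1^*,m_2,m_3$ be the multipliers of $(1,\sigma),(1,d),(2,\beta\sigma),(3,c)$. Let $\sigma\mu_j$ be the multiplier at $j'$. An absent cut has multiplier zero.

Set the coefficients of $x$ and $y$ in $\sum m(U+aV)$ equal to zero, and divide the $y$-equations by $\sigma$. As $\sigma\to0$, this system of four equations in five unknowns tends to

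$$m_1+m_1^*=m_2=m_3,$$

$$\mu_1-\mu_3=-\tfrac98m_1+\tfrac7{96}\beta_0m_2,\qquad \mu_2-\mu_3=-\tfrac74m_1+\tfrac{17}{16}\beta_0m_2.$$

With $m_3=1$, the limiting system has a unique solution in each case:

| | $m_1$ | $m_1^*$ | $\mu_1$ | $\mu_2$ | $\mu_3$ |
|---|---|---|---|---|---|
| I | 1 | · | 0.340 | · | 1.444 |
| II | $19\beta_0/12\approx0.457$ | 0.543 | · | · | 0.493 |
| III | $7\beta_0/108\approx0.019$ | 0.981 | · | 0.274 | · |
| IV | · | 1 | 0.021 | 0.306 | · |

For small $\sigma$ the actual system therefore has rank four and a positive solution. In $M_5$, the coefficient of $w$ determines the remaining multiplier:

$$m_-=\bigl(c+O(\sigma^3)\bigr)/(1+b)>0.$$

Thus I–IV are regular for every $b\in(0,1/2)$.

The cut at $-$ has weight $O(\sigma^2)$, and all other slopes are $O(\sigma)$. The weight at site 2 is bounded below. So (5) gives $\varepsilon\asymp\sigma^2$ in I–IV. In $M_4$ it gives

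$$\varepsilon/D\to(m_1\ell_1+\beta_0^2\ell_2)/\ell,$$

which proves (b).

**4.2. The iterates in I and IV.** Put $\omega=-w$, so that $\omega=0$ in $M_4$. In $M_5$, equation (4) for $(-,b)$ reads $(1+b)\omega=h\sqrt{1+b^2}-1$. For $0<b<1/2$ this implies

$$b^2/4-\varepsilon\le\omega\le b^2/2<1/8.\tag{8}$$

The other five cuts lie at distinct triangle sites. If $a_s$ is the slope at $s$, their equations are

$$U_s=\ell_s(a_s^2/2-\varepsilon)+O(\sigma N+\sigma^2|\omega|+\sigma^4).\tag{9}$$

Any five of the six triangle forms $U_s$ determine $x$ and $y$, so $N=O(\sigma^2)$. Consequently, for a constant $C\ge1$,

$$|E_s|\le1+C\sigma^2+\omega^2$$

at every triangle site. Also $|E_-|\ge1+\omega$, and $|E_+|<1$ if $\omega>0$. Hence the site $-$ is selected whenever $\omega>2C\sigma^2$.

Otherwise $|\lambda|=O(\sigma^2)$, and $|E_s|=1+U_s/\ell_s+O(\sigma^4)$ at every site. Summing (9) over the sites $1,2,3$ gives

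$$\varepsilon=\frac1{2\ell}\sum_{j=1}^3\ell_ja_j^2+O(\sigma^3).$$

Substitution in (9) yields the following values, in units of $D$ and up to $o(1)$. The last column lists the two largest values of $U_s/\ell_s$ at triangle sites.

| | $\varepsilon$ | $x$ | $y$ | Largest values |
|---|---|---|---|---|
| I | 0.4257 | $(7.705,-5.576)$ | $(-5.712,7.840)$ | 0.5743 at $1$; 0.4816 at $2'$ |
| IV | 0.0390 | $(-0.5238,0.7190)$ | $(-0.1511,-0.5979)$ | 0.1498 at $3'$; 0.0442 at $2$ |

Since $U_+=-\omega\le\varepsilon$, the site $+$ is not selected. Three cases remain.

*The site $-$ is selected.* Then $\omega\ge D/8$, so $b^2\ge\sigma^2/8$. By Lemma 1 and Section 4.1, the exchange replaces $b$ by

$$\tilde b=\omega/(1+\omega)\in(0,b^2/2].$$

This can happen at most $\log_2\log(1/\sigma)+O(1)$ times in a round. Conversely, if $b$ exceeds a sufficiently large constant times $\sigma$, then (8) gives $\omega\ge b^2/5>2C\sigma^2$. The exchange is then forced, and $\tilde b\ge b^2/6$. This proves the counts in (c).

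*The site $1$ is selected in I.* Then $\|E\|-h=O(\sigma^2)$, and $b=O(\sigma)$ by (8). The entering slope is

$$d=V_1/(\ell_1+U_1)=(0.655\ldots+o(1))D.\tag{10}$$

By Lemma 1, the next reference is II.

*The site $3'$ is selected in IV.* Then $-0.04D\le\omega\le0.15D$, and

$$V_{3'}=-\tfrac{101}{96}x_1-\tfrac{11}{16}x_2-\tfrac{35}{96}y_1-\tfrac5{16}y_2+\omega=(0.298\ldots+o(1))D+\omega.$$

The entering slope $c'=V_{3'}/(5+U_{3'})$ therefore satisfies

$$0.051D<c'<0.091D.\tag{11}$$

**4.3. The iterates in II and III.** Here $w=O(\sigma^2)$, by (8) and $b=O(\sigma)$. Subtracting the two equations (4) at site 1 gives

$$V_1=\ell_1\sigma/2+O(\sigma^2).$$

The equations at sites 1 and 2 give $x=O(\sigma^2+\sigma N)$. The equation at the primed site gives the same bound for $y_3$ in II, and for $y_2$ in III.

The form $(Qy)_1=\frac98y_1+\frac74y_2$ is linearly independent of $y_3$, and also of $y_2$. It follows that $N=O(\sigma)$, that $x=O(\sigma^2)$, and that

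$$y=\tfrac45\ell_1\sigma\,(-1,1)+O(\sigma^2)\ \text{ in II},\qquad y=\tfrac49\ell_1\sigma\,(1,0)+O(\sigma^2)\ \text{ in III}.\tag{12}$$

Now $|E_s|=1+U_s/\ell_s+O(\sigma^2)$. In II the only maximizing site is $2'$, and the entering slope is

$$e=\frac{(Py)_2}{\ell_2}+O(\sigma^2)=\frac7{96}\cdot\frac{4\ell_1\sigma}{5\ell_2}+O(\sigma^2)=\frac{\beta_0\sigma}6+O(\sigma^2).$$

In III the only maximizing site is $1'$, and the entering slope is

$$\sigma'=\frac{(Py)_1}{\ell_1}+O(\sigma^2)=\frac\sigma6+O(\sigma^2).$$

This proves (7). By Lemma 1, II leads to III and III leads to IV.

**4.4. Closing the round.** We have $D=(18+O(\sigma))\sigma'^2$. By (6), (7), (10) and (11), for small $\sigma$,

$$|e/\sigma'-\beta_0|<\sqrt{\sigma'},\qquad 0.9\sigma'^2<c'<1.7\sigma'^2,\qquad |d|,|c|<100\sigma'^2.$$

So I′ is the mirror image of a standard reference, provided in $M_5$ that $0<b'<1/2$. In particular it is regular. In $M_4$, Lemma 1 now shows that IV leads to I′.

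In $M_5$ we first show that V is regular. The multiplier vectors on its six cuts that annihilate $x$ and $y$ form a two-dimensional space. Section 4.1 provides a basis. One vector is positive on the five triangle cuts of IV, and the other is positive on those of I′. Their coefficients of $w$ are

$$c>0\qquad\text{and}\qquad-c'+O(\sigma^3)<0.$$

Up to a factor, exactly one combination also annihilates $w$, and it is positive on all six cuts. Thus V is regular and follows IV. Since $h$ increases, $\varepsilon=O(\sigma^2)$ at V.

The equations (4) for V give $N=O(\sigma^2(1+|w|))$. Sum them over each triangle and subtract the two sums. The terms $U_s$ and $\ell\varepsilon$ cancel, leaving

$$(c+c')w=\Bigl(\beta_0^2\ell_2-\frac{\ell_1+\beta_0^2\ell_2}{36}+o(1)\Bigr)D+O(\sigma^3|w|).$$

The constant in parentheses is $0.944\ldots$, and $1.85D<c+c'<3.5D$. Hence, for small $\sigma$,

$$1/4<w<3/5.$$

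It follows that $|E_+|>5/4$ and $|E_-|<1$. At the triangle sites, $|E_s|\le\sqrt{1+w^2/25}+o(1)$. So the site $+$ is selected, with slope

$$b'=w/(1+w)\in(1/5,3/8).$$

By Lemma 1 the next reference is I′. The monotonicity of $h$ gives $\varepsilon\asymp\sigma^2$ at V as well. This completes (a) and (c). ∎

By the mirror symmetry, the rounds repeat forever. Their scales satisfy $\sigma_{j+1}=\sigma_j(1/6+O(\sigma_j))$, so

$$\sigma_j\asymp6^{-j}.\tag{13}$$

At the start of round $j$, all but $O(\sigma_j)$ of the weight lies on one triangle, and the two triangles alternate.

## 5. Divergence on the Unit Circle

We say that a continuous problem *contains* $M_n$ if the following two conditions hold.

- There are distinct points $t_s$ and unimodular constants $f_s$ such that each function $\lambda\mapsto\bar f_sE(\lambda,t_s)$ is $E_s$ or $\overline{E_s}$.
- There is an open set of parameters $\lambda$ for which $|E(\lambda,\cdot)|$ attains its maximum only at points $t_s$. This set contains the iterates of all runs of $M_n$ from standard references of small scale.

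Conjugation only reverses the sign of a slope. These runs of $M_n$ are therefore also runs of the continuous problem.

**Lemma 2.** *If a problem contains $M_n$, there is a nonempty open set of starting values $(\mathbf t,\boldsymbol\alpha)$ from which all references are regular and every run eventually coincides with a run from a standard reference of small scale.*

*Proof.* Fix a standard reference of small scale. There are finitely many possible runs of two rounds from it. In each of them, all the original cuts leave.

Take a reference sufficiently close to one on such a run. It is regular, and its iterate is close to the unperturbed iterate. Its maximum points are therefore sites that are also maximal for the unperturbed iterate. The entering cut is close to an admissible unperturbed entering cut. By Lemma 1 and the openness of regularity, the corresponding cut leaves.

By induction, every run from a sufficiently close start follows one of these finitely many runs. After two rounds all its cuts lie exactly at sites, and their slopes satisfy the strict inequalities (6). ∎

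**Theorem 1.** *There are five polynomials of degree at most 14 such that the best approximation to $z^7$ on the unit circle from their real span is $0$ and is strongly unique. Thus the error graph is circular and $h^*=1$. For a nonempty open set of starting values, all weights stay positive and the following statements hold.*

1. *$\|E(\lambda^{(k)},\cdot)\|>5/4$ for infinitely many $k$, and $\lambda^{(k)}$ does not converge.*
2. *The lower bounds satisfy*
$$h^*-h^{(k)}=36^{-(1+o(1))\,k/\log_2k}.$$
3. *As $\delta\to0$, the number of exchanges needed to meet the stopping test is*
$$(1+o(1))\log_{36}(1/\delta)\,\log_2\log(1/\delta).$$

*Statements 1–3 also hold for a problem with polynomial data on the unit circle that has $h^*=1$, a strongly unique solution and exactly eight extreme points, and that satisfies the smoothness and concavity assumptions of [10, Section 5].*

*Proof.* Assign the eighth roots of unity $\zeta_s$ to the eight sites. On $|z|=1$, consider the Fejér kernels

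$$K_s(z)=\frac1{64}\Bigl|\sum_{k=0}^7(z\bar\zeta_s)^k\Bigr|^2.$$

They are Laurent polynomials with exponents from $-7$ to $7$, and their sum is 1. Each $K_s$ equals 1 at $\zeta_s$, vanishes at the other seven nodes, and is positive elsewhere. Define the basis functions by

$$z^7-\sum_{l=1}^5\lambda_l\varphi_l(z)=z^7\sum_sK_s(z)E_s(\lambda).\tag{14}$$

They are polynomials of degree at most 14.

The maximum modulus of (14) is $\max_s|E_s|$, so (3) gives strong uniqueness. If $\lambda\ne0$, some $U_s$ is positive and another is negative, so the $E_s$ are not all equal. By strict convexity of the disk, the maximum is then attained only at nodes. The iterates in Section 4 are nonzero, so the problem contains $M_5$ and Lemma 2 applies.

Every round has an iterate with $\|E\|>5/4$ and an iterate with $|\lambda|=O(\sigma_j^2)$. This proves statement 1.

By (c) and (13), round $j$ has $\log_2j+O(1)$ exchanges. Exchange $k$ therefore belongs to round $(1+o(1))k/\log_2k$. In round $j$ we have $h^*-h\asymp36^{-j}$, which proves statement 2.

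By (a), the smallest value of $\|E\|-h$ in round $j$ is also of order $36^{-j}$. The algorithm thus stops in round $\log_{36}(1/\delta)+O(1)$. Summing the lengths of the rounds proves statement 3.

For the last assertion, multiply (14) by $(z^{16}+6z^8+1)/8$. This factor equals 1 at the nodes and has modulus $(3+\cos8\theta)/4$ at $z=e^{i\theta}$. The new problem has the same error norms and still contains $M_5$. Its data are smooth and periodic. The modulus of its optimal error has exactly eight maxima, each with negative second derivative. ∎

## 6. Linear Convergence for Linear Polynomials

We now use the basis $1,i,z,iz$, so that $n=4$.

**Theorem 2.** *There are a Jordan domain $\Omega$, whose boundary is analytic except at six corners, and a function $F$, analytic in $\Omega$ and across every boundary point, with the following properties. On $\partial\Omega$ we have $|F|=1$. The best approximation to $F$ by complex linear polynomials is $0$ and is strongly unique. For a nonempty open set of starting values, all weights stay positive and*

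$$\lim_{k\to\infty}\frac{h^*-h^{(k+4)}}{h^*-h^{(k)}}=\frac1{36}.$$

*From these starting values the stopping test takes $4\log_{36}(1/\delta)+O(1)$ exchanges. The weighted references do not converge: their weight concentrates alternately on two disjoint triples of points.*

We first realize $M_4$ on six points of the plane and then build a domain through them.

**6.1. Six points.** Let $X=(-12,12)$ and $Y=(0,1)$. Put $W=X+iLX$ and $Z=Y+iLY$. With their third components included,

$$W=(-12+6i,\ 12-11i,\ 5i),\qquad Z=(2i,\ 1-i,\ -1-i).$$

Note that $|W_j|=\ell_j$. Define

$$z_j=Z_j/W_j,\qquad f_j=\ell_j/W_j,\qquad z_{j'}=\bar z_j,\qquad f_{j'}=\bar f_j.$$

Then

$$z_1=\frac{1-2i}{15},\qquad z_2=\frac{23-i}{265},\qquad z_3=\frac{-1+i}5.$$

The six points are nonzero and have distinct arguments. The $f_s$ are unimodular and different from 1.

Write the approximant as $-p$, where $p(z)=A+Bz$. Define real vectors $\xi,\eta,x,y$ by

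$$\xi+i\eta=AX+BY,\qquad x=\xi-L\eta,\qquad y=\xi+L\eta.$$

The map $(A,B)\mapsto(x,y)$ is a real linear isomorphism. Since $Q+P=L$ and $Q-P=L^{-1}$,

$$AW+BZ=x+i(Px+Qy),\qquad \bar AW+\bar BZ=y+i(Qx+Py).$$

Therefore

$$1+\bar f_jp(z_j)=E_j,\qquad 1+\bar f_{j'}p(z_{j'})=\overline{E_{j'}}.\tag{15}$$

We also need a bound on $p(0)=A$. From $\xi_1+i\eta_1=-12A$ we get

$$24|A|=\bigl|(x+y)_1+i\bigl(L^{-1}(y-x)\bigr)_1\bigr|.$$

The table in Section 4.2 and formula (12) give these limits as $\sigma\to0$:

| Reference | I | II | III | IV |
|---|---|---|---|---|
| $\lvert A\rvert/u(\lambda)$ | 0.744 | 0.848 | 0.699 | 0.508 |

The ratio is invariant under the mirror symmetry. Thus all iterates of runs from standard references of small scale lie in the open cone

$$\mathcal C=\{\lambda:\ |A|<0.9\,u(\lambda)\}.$$

**6.2. The domain and the function.** The domain will have six thin spikes reaching from the origin to the points $z_s$. Let $\kappa=1/q$, where $q$ is a large integer. On the closed unit disk put

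$$\gamma(\zeta)=\sum_sg_s\bigl(1-(1-\bar\zeta_s\zeta)^\kappa\bigr),\qquad \zeta_s=g_s/|g_s|,$$

using principal powers. The conditions $\gamma(\zeta_s)=z_s$ read

$$g_s+\sum_{j\ne s}g_j\bigl(1-(1-\bar\zeta_j\zeta_s)^\kappa\bigr)=z_s,$$

where $j$ now runs over the other five sites. Because the $z_s$ have distinct arguments, these equations are smooth near $g=z$, $\kappa=0$. At $\kappa=0$ they reduce to $g=z$. The implicit function theorem gives a solution $g_s=z_s+O(\kappa)$.

Away from the nodes $\zeta_s$, the derivative

$$\gamma'(\zeta)=\kappa\sum_s|g_s|(1-\bar\zeta_s\zeta)^{\kappa-1}$$

has positive real part. Integration along chords shows that $\gamma$ is injective on the closed disk. This is the Noshiro–Warschawski argument [3]. Let $\Omega$ be the image of the open disk.

The inverse of $\gamma$ continues analytically across every boundary point. Away from the nodes this follows from $\gamma'\ne0$. Near $\zeta_s$, use the variable $v=(1-\bar\zeta_s\zeta)^{1/q}$. Both $\zeta=\zeta_s(1-v^q)$ and $\gamma=z_s-g_sv+O(v^q)$ are analytic in $v$, and the second map is locally invertible. This also shows that $z_s$ is a corner of angle $\pi/q$.

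Next we interpolate the values $f_s$ by a finite Blaschke product. The possibility of doing so is classical [1], and we use an explicit form to get a uniform bound. Put

$$H_s(\zeta)=i\nu_s+\sum_{j\ne s}\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad G=\prod_s\frac{H_s-1}{H_s+1}.$$

Choose the real number $\nu_s$ so that $H_s(\zeta_s)=(1+f_s)/(1-f_s)$, which is possible because both sides are purely imaginary. Each $H_s$ has positive real part in the disk and is imaginary or infinite on the circle. So the $s$th factor of $G$ is a finite Blaschke product, equal to $f_s$ at $\zeta_s$ and to 1 at the other nodes. Hence $G(\zeta_s)=f_s$.

As $\kappa\to0$, the nodes tend to distinct limits and the $\nu_s$ converge. The polynomial denominators $(H_s+1)\prod_{j\ne s}(\zeta_j-\zeta)$ have no zeros on the closed disk, even in the limit. Thus $G'$ is bounded there, uniformly for small $\kappa$.

Set $F=G\circ\gamma^{-1}$. Then $|F|=1$ on $\partial\Omega$ and $F(z_s)=f_s$. By (3) and (15), zero is the strongly unique best approximation.

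**6.3. The maximum points.**

**Lemma 3.** *For all sufficiently large $q$ and every $\lambda\in\mathcal C$, the maximum of $|F+p|$ on $\partial\Omega$ is attained only at points $z_s$.*

*Proof.* Write $u=u(\lambda)$ and $M=\max_s|E_s|\ge1+u$. By (3), $|A|+|B|=O(u)$. Let $z=\gamma(\zeta)$, where $|\zeta|=1$ and $\zeta$ is not a node. Let $\zeta_s$ be a nearest node, and put $\rho=|\zeta-\zeta_s|$.

On the arc from $\zeta_s$ to $\zeta$, the terms of $\gamma$ with index $j\ne s$ and their derivatives are $O(\kappa)$. The estimates below are uniform in $\zeta$ and $\lambda$ as $\kappa\to0$.

If $\rho\ge\sqrt\kappa$, then $z=O(\kappa\log(1/\kappa))$. Hence

$$|F(z)+p(z)|\le1+(0.9+o(1))u<M.$$

If $\rho<\sqrt\kappa$, put $\tau=\rho^\kappa\in(0,1)$. Then $\rho\le\kappa^{1/4}\tau$ and $(1-\bar\zeta_s\zeta)^\kappa=\tau(1+O(\kappa))$. Therefore

$$z=(1-\tau)z_s+O(\kappa\tau),\qquad F(z)=f_s+O(\kappa^{1/4}\tau).$$

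Since $p$ is affine,

$$1+\overline{F(z)}p(z)=(1-\tau)\bigl(1+\bar f_sp(z_s)\bigr)+\tau(1+\bar f_sA)+O(\kappa^{1/4}\tau u).$$

The left side has modulus $|F(z)+p(z)|$. It follows that

$$|F(z)+p(z)|\le(1-\tau)M+\tau\bigl(1+(0.9+o(1))u\bigr)<M.\qquad∎$$

*Proof of Theorem 2.* Fix $q$ as in Lemma 3. By (15) and Section 6.1, the problem contains $M_4$, so Lemma 2 applies. Each round has four exchanges, and $\sigma_{j+1}/\sigma_j\to1/6$. Part (b) of the Proposition gives the limit $1/36$. Part (a) and (13) give the stopping count. The alternation of the triples was noted after (13). ∎

## 7. Comparison with Earlier Work

Subsequential convergence was proved by Tang [10, Theorem 1], by an argument that he describes as close to one of Laurent and Carasso [8]. Fischer and Modersitzki [4] gave a simple proof. The recent account of Hübner and Rubin [7] records this guarantee together with Tang's conditional quadratic rate.

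Tang already states that the full sequence of gaps need not tend to zero without further assumptions. He also reports linear convergence in experiments with too few extreme points. We have not seen the thesis [9] that contains his proofs. We know of no earlier example of divergence, or of merely linear convergence, with a strongly unique solution or a circular error graph.

Strong uniqueness matters here because complex approximations often lack it [5], and because it yields quadratic convergence for other iterative methods [2]. It is therefore a natural candidate to replace Tang's nondegeneracy assumption. The last assertion of Theorem 1 shows that this replacement gives neither convergence of the iterates nor a linear rate for the lower bounds.

The idea of a short pivot sequence that reproduces itself after a relabeling comes from cycling examples for the simplex method; see Hall and McKinnon [6]. In those examples the objective stays fixed. Here every pivot improves it, and the pattern recurs at a smaller scale.

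## 8. Conclusion

For general basis functions, the limit inferior in Tang's first theorem cannot be replaced by a limit, even with analytic data, strong uniqueness and a circular error graph. For full polynomial spaces on domains with corners, these properties do not imply superlinear convergence. Both failures occur on open sets of starting values, so a start drawn from a positive density meets them with positive probability.

Both constructions keep the maximum points at finitely many fixed sites, by the choice of basis in Theorem 1 and by the corners in Theorem 2. They do not determine the rate for a full polynomial space on the unit disk, where Tang's experiments were made.
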